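# Stable Acceleration of Gradient Descent: The Optimal Exponent Is 14/11

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether long stepsizes can accelerate gradient descent while preserving its *algorithmic stability*. For convex functions with Lipschitz gradient and Hessian, and for every $\vartheta<14/11$, we construct a predetermined stepsize schedule whose error is $O(T^{-\vartheta})$ at every time $T$. Under this schedule, a perturbation of the initial point is never amplified by more than a constant. We also prove that $14/11\approx1.2727$ is the optimal exponent: a nonnegative schedule with a polynomially faster rate amplifies some perturbation by $\exp(T^{\Omega(1)})$, already in dimension three. As an application, unregularized full-batch gradient descent on $n$ samples reaches dimension-free excess risk $\widetilde O(n^{-1/2})$ in $O(n^{0.393})$ iterations, compared with the classical $O(n^{1/2})$.

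## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex with a Lipschitz gradient, and normalize the Lipschitz constant to one. We consider gradient descent (GD),
$$x_{t+1}=x_t-\alpha_t\nabla f(x_t),\qquad t=0,1,\dots,\tag{1}$$
with stepsizes $\alpha_t\ge0$ chosen in advance. Write $A_T=\sum_{t<T}\alpha_t$, and suppose that $x_0$ is within distance $R$ of a minimizer $x^*$.

With unit stepsizes, GD has two classical properties:
$$f(x_T)-f(x^*)\le\frac{R^2}{2A_T},\qquad \|x_T-x_T'\|\le\|x_0-x_0'\|+\eta A_T.\tag{2}$$
Here $(x'_t)$ is a second run, on an objective whose gradient differs from $\nabla f$ by at most $\eta$. The second property is algorithmic stability, the standard route to dimension-free generalization bounds (Bousquet and Elisseeff, 2002; Hardt et al., 2016). Its proof needs every step to be nonexpansive. This forces $\alpha_t\le2$ and limits the convergence rate to $1/T$.

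Faster methods can lose stability. Chen et al. (2018) conjectured that Nesterov's method is polynomially stable. Attia and Koren (2021) showed that it is exponentially unstable, and asked whether another accelerated method is stable. They later built one by solving a sequence of regularized problems (Attia and Koren, 2022).

Long stepsizes accelerate GD without changing either the objective or the update. They give the rate $T^{-1.2715\ldots}$ at prescribed horizons (Altschuler and Parrilo, 2025; Grimmer et al., 2024) and $T^{-1.119\ldots}$ at all times (Zhang et al., 2025). However, a step $\alpha>2$ can multiply a perturbation by $\alpha-1$. To our knowledge, accelerated schedules have been proved stable only on quadratics (Lebedev and Finogenov, 1971; Agarwal et al., 2021). This leaves the following problem.

> **Question:** *Beyond quadratics, can stepsizes alone accelerate GD while keeping it stable? If so, what is the best possible rate?*

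**Overview of our results.** Let $\mathcal F_M$ be the class of $C^2$ functions with
$$0\preceq\nabla^2f(x)\preceq I,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|.$$
After scaling, it contains the logistic and softmax losses with bounded features. Call $f$ and $f'$ *$\eta$-close* if $\|\nabla f-\nabla f'\|\le\eta$ and $\|\nabla^2f-\nabla^2f'\|\le\eta/R$ everywhere. For Lipschitz losses in $\mathcal F_M$, replacing one of $n$ samples gives an $O(1/n)$-close empirical risk.

Our first theorem recovers both bounds in (2), up to a constant, with $A_T$ growing superlinearly.

**Theorem 1.** *Fix $\vartheta\in(1,14/11)$ and $M,R>0$. There are a constant $C=C(\vartheta)$ and an infinite positive schedule, depending only on $\vartheta$ and $MR$, such that $A_T=\Theta(T^\vartheta)$ and the following holds. For every $f\in\mathcal F_M$ with a minimizer $x^*$, every $x_0$ with $\|x_0-x^*\|\le R$, and every $T\ge1$,*
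$$f(x_T)-f(x^*)\le CR^2/A_T.$$
*Moreover, let $f'\in\mathcal F_M$ be $\eta$-close to $f$ with $\eta A_T\le R$, and let $\|x_0'-x^*\|\le R$. Then the run on $f'$ from $x_0'$ satisfies*
$$\|x_T-x_T'\|\le C\big(\|x_0-x_0'\|+\eta A_T\big).$$

The exponent cannot be improved, even if only the initial point is perturbed and amplification by $\exp(T^{o(1)})$ is allowed.

**Theorem 2.** *Let $\alpha_0,\dots,\alpha_{T-1}\ge0$ and $\Lambda\ge1$. Suppose that for every $f\in\mathcal F_1$ on $\mathbb R^3$ and all $x_0,x_0'$ within distance $1$ of a minimizer $x^*$, the two runs on $f$ satisfy*
$$f(x_T)-f(x^*)\le\mathcal E,\qquad\|x_T-x_T'\|\le e^\Lambda\|x_0-x_0'\|.$$
*Then $\mathcal E\ge(C\Lambda)^{-C}\,T^{-14/11}$ for an absolute constant $C$. If the hypothesis holds on $\mathcal F_M$ for every $M$, then $\mathcal E\ge1/(C\Lambda^2T)$.*

The last statement shows that a bound on the variation of the Hessian cannot be dropped. We do not determine whether the endpoint $\vartheta=14/11$ is attained, and our constant $C(\vartheta)$ grows very quickly near it.

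**Other related work.** With only a Lipschitz gradient, the silver exponent $\log_2(1+\sqrt2)\approx1.2716$ is optimal for predetermined schedules, and $1.119\ldots$ is the optimal anytime exponent (Ye and Liu, 2026; Jeong and Hong, 2026). On the smaller class $\mathcal F_M$, Theorem 1 exceeds both while remaining stable.

He and Jiang (2026) and Liu et al. (2026) use a Lipschitz Hessian to accelerate GD with stepsizes that depend on observed gradients. Their results concern convergence. Our optimality claim concerns stable schedules only.

**Paper organization.** Section 2 introduces the blocks from which the schedule is built. Sections 3 and 4 prove Theorems 1 and 2. Section 5 derives the generalization bound. Two technical lemmas are proved in the appendices.

**Notation.** Norms are Euclidean or spectral, and $g_t=\nabla f(x_t)$. For a polynomial, $\|\cdot\|_\infty$ is its maximum modulus on $[0,1]$. The *mass* of a list of stepsizes is their sum. Outside Section 4 and Appendix B, the constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the parameters $q,c$ introduced below, unless stated otherwise. These parameters are determined by $\vartheta$.

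## 2 Preliminaries

**Basic inequalities.** For $f\in\mathcal F_M$, Taylor's theorem gives
$$\big|f(x+v)+f(x-v)-2f(x)-\langle\nabla^2f(x)v,v\rangle\big|\le M\|v\|^3/3.\tag{3}$$
The gradients along (1) obey
$$g_{t+1}=(I-\alpha_t\bar H_t)g_t,\tag{4}$$
where $\bar H_t$ is the average of $\nabla^2f$ over the segment $[x_t,x_{t+1}]$. For every point $u$, convexity yields
$$\tfrac12\|x_{t+1}-u\|^2\le\tfrac12\|x_t-u\|^2-\alpha_t\big(f(x_t)-f(u)\big)+\tfrac12\alpha_t^2\|g_t\|^2.\tag{5}$$

**Padded blocks.** Let $q$ be an integer large enough that $m:=\lceil2\log_2q\rceil+1\le q/6$. Put $a_k=1/\sin^2(\pi k/q)$ for $1\le k<q$. These numbers lie in $[1,q^2/4]$ and sum to $(q^2-1)/3$. Define
$$W_0=[1],\qquad W_{j+1}=\big[W_j^m,\ a_1B_j,\ W_j^m,\ \dots,\ a_{q-1}B_j,\ W_j^m\big],$$
where $B_j$ is the mass of $W_j$, and the *pad* $W_j^m$ consists of $m$ copies of $W_j$. Damping long steps with shorter schedules is a device used by Kelner et al. (2022) and He and Jiang (2026).

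The mass is $B_j=b^j$, where $b=mq+(q^2-1)/3\le q^2/2$. The length of $W_j$ lies between $(mq)^j$ and $2(mq)^j$. It is therefore of order $B_j^\beta$, where
$$\beta=\frac{\ln(mq)}{\ln b}\longrightarrow\frac12\qquad\text{as }q\to\infty.$$

For a single block $W_j=[\alpha_0,\dots,\alpha_{\ell-1}]$, write $B=B_j$ and $L=(1+\ln B)^3$. Define
$$P_{s,t}(\lambda)=\prod_{s<r<t}(1-\alpha_r\lambda),\qquad P_{<t}=P_{-1,t},\qquad P_{>s}=P_{s,\ell},\qquad P=P_{<\ell}.$$
The next lemma is proved in Appendix A.

**Lemma 3.** *For $\lambda\in[0,1]$ and $0\le t<\ell$,*
$$|P(\lambda)|\le\frac1{1+B\lambda},\qquad|P_{<t}(\lambda)|\lesssim\frac1{1+A_{t+1}\lambda},\qquad|P_{>t}(\lambda)|\lesssim\frac1{1+(B-A_t)\lambda}.\tag{6}$$
*In addition,*
$$\max_{t\le\ell}\sum_{s<t}\alpha_s\|P_{s,t}\|_\infty\lesssim LB,\qquad\sum_{s<t<\ell}\alpha_s\alpha_t\|(1+B\lambda)P_{s,t}\|_\infty\lesssim LB^2.\tag{7}$$

For $\lambda\le1/B$, every partial product lies in $[1-B\lambda,1]$. Together with (6), this shows that every prefix or suffix polynomial $Q$ satisfies
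$$|Q(\lambda)-1|\lesssim\frac{B\lambda}{1+B\lambda}\qquad\text{on }[0,1].\tag{8}$$

**Freezing the Hessian.** If $v_{t+1}=(I-\alpha_tH_t)v_t$, then for any reference matrix $H$,
$$v_t=P_{<t}(H)v_0-\sum_{s<t}\alpha_sP_{s,t}(H)(H_s-H)v_s.\tag{9}$$

## 3 Analysis

### 3.1 Construction of the schedule

Given $\vartheta\in(1,14/11)$, choose $q$ so large that $\frac{7/3}{\beta+4/3}>\vartheta$. Then choose $c>4/3$ such that
$$\frac{1+c}{\beta+c}=\vartheta.$$
Let $j_0\ge1$ be an integer depending on $\vartheta$ and $MR$, to be fixed in Section 3.4. For $j\ge j_0$, set $N_j=\lceil B_j^c\rceil$ and $\tau_j=N_jB_j$. The schedule has two parts.

- **Warm-up.** Take $\tau_{j_0-1}:=\lceil\tau_{j_0}\rceil$ unit steps.
- **Stages.** For $j=j_0,j_0+1,\dots$, run $N_j$ copies of $W_j$.

Repeating each block exponentially often in its order, so that the gradient is small when the next order begins, is a technique of Zhang et al. (2025).

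If $T$ falls in stage $j$, then $A_T\asymp B_j^{1+c}$ and $T\asymp B_j^{\beta+c}$, with constants that may also depend on $j_0$. Hence $A_T=\Theta(T^\vartheta)$.

### 3.2 High-level ideas

Consider a stage of $N$ blocks of mass $B$, with gradients of size $\Gamma\approx R/(NB)$. During one block, $B\nabla^2f$ changes by at most about $\varepsilon=MB^2\Gamma$.

**Amplification is a second-order effect.** With a fixed Hessian, a block is nonexpansive. We show that if $I+B\nabla^2f$ changes by a relative amount $z$, the block amplifies perturbations by only $1+\widetilde O(z^2+\varepsilon^4)$. The direct bound $z\lesssim\varepsilon$ would then require $N\varepsilon^2\lesssim1$, which gives the exponent $6/5$.

**Convexity restricts the variation of the Hessian.** Along a segment on which a convex function is nearly affine, $(I+B\nabla^2f)^{-1}$ is nearly concave. A positive concave function on a long interval varies slowly away from the endpoints. The GD path is nearly such a segment, except where the gradient norm drops, and the total drop is bounded. The requirement then weakens to $N\varepsilon^4\lesssim1$. This means $N\gtrsim B^{4/3}$ and gives the exponent $14/11$.

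### 3.3 Key lemmas

We first analyze one block of a time-varying linear recursion.

**Lemma 4.** *Let $0\preceq H_t\preceq I$ for $0\le t<\ell$, and set*
$$H=\frac1B\sum_t\alpha_tH_t,\qquad E_t=H_t-H,\qquad K=I+BH.$$
*Suppose that $B\|E_t\|\le\varepsilon$ and $B\|K^{-1/2}E_tK^{-1/2}\|\le z$ for all $t$, with $L\varepsilon$ sufficiently small. Let $v_0=v$ and $v_{t+1}=(I-\alpha_tH_t)v_t$. Put*
$$\bar v=\frac1B\sum_{t<\ell}\alpha_tv_t,\qquad D^2=\langle(I-K^{-1})v,v\rangle,\qquad\zeta=L(z+\varepsilon^2).$$
*Then:*

(a) *$\|v_t-v\|\lesssim D+L\varepsilon\|v\|$ for $0\le t\le\ell$;*

(b) *$\|\bar v-v_\ell\|\lesssim D+\zeta\|v\|$;*

(c) *$\frac12D^2-C\zeta^2\|v\|^2\le\|v\|^2-\|v_\ell\|^2\le C(D^2+\zeta^2\|v\|^2)$.*

*Proof.* Assume $\|v\|\le1$; the case $\|v\|=1$ gives the statement by scaling. Evaluate all polynomials at $H$, and let $e_t=v_t-P_{<t}v$. By (6), (7) and (9),
$$\max_t\|v_t\|\le C+CL\varepsilon\max_t\|v_t\|.$$
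Thus $\|v_t\|\lesssim1$ and $\|e_t\|\lesssim L\varepsilon$. By (8), $\|P_{<t}v-v\|\lesssim D$. This proves (a).

Let $\bar e=B^{-1}\sum_{t<\ell}\alpha_te_t$. By (9), both $e_\ell$ and $\bar e$ have the form
$$-\sum_s\alpha_sF_sE_s(P_{<s}v+e_s).\tag{10}$$
For $e_\ell$ we have $F_s=P_{>s}$. For $\bar e$ we have
$$F_s(\lambda)=\frac1B\sum_{s<t<\ell}\alpha_tP_{s,t}(\lambda)=\frac{1-P_{>s}(\lambda)}{B\lambda}.$$
In both cases, (6) and (8) give $|F_s(\lambda)|\lesssim1/(1+(B-A_s)\lambda)$. The terms of (10) containing $e_s$ therefore contribute $O(L\varepsilon^2)$. The other terms contribute at most
$$\frac zB\sum_s\alpha_s\|F_sK^{1/2}\|\,\|K^{1/2}P_{<s}\|\lesssim z\sum_s\frac{\alpha_s}{\sqrt{(B-A_s)A_{s+1}}}\lesssim Lz.$$
The last step holds because all stepsizes are at least one, so $\sum_s\alpha_s/A_{s+1}$ and $\sum_s\alpha_s/(B-A_s)$ are at most $1+\ln B$. Hence $\|e_\ell\|,\|\bar e\|\lesssim\zeta$, which proves (b).

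For (c), we claim that
$$|\langle v,e_\ell\rangle|\lesssim\zeta D+\zeta^2.\tag{11}$$
Let $\mathcal V$ be the span of the eigenvectors of $H$ with eigenvalue at most $1/B$. Projecting $v$ onto $\mathcal V$ moves it by at most $\sqrt2D$ and does not increase $D$. The map $v\mapsto e_\ell$ is linear with norm $O(\zeta)$. It thus suffices to prove (11) for $v\in\mathcal V$.

Applying (9) twice gives
$$\langle v,e_\ell\rangle=-\sum_s\alpha_s\langle P_{>s}v,E_sP_{<s}v\rangle+\sum_{s<t<\ell}\alpha_s\alpha_t\big\langle E_tP_{>t}v,\ P_{s,t}E_s(P_{<s}v+e_s)\big\rangle.$$
The bilinear form $E_s$ has norm at most $2z/B$ on $\mathcal V$. By (8), the first sum differs from $\sum_s\alpha_s\langle v,E_sv\rangle=0$ by $O(zD)$. For the second sum, we have
$$\|K^{-1/2}E_tP_{>t}v\|\lesssim\frac zB,\qquad\|K^{-1/2}E_s(P_{<s}v+e_s)\|\lesssim\frac{z+L\varepsilon^2}B.$$
By the second bound in (7), that sum is $O(Lz(z+L\varepsilon^2))=O(\zeta^2)$. This proves (11).

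Since $\|Pv-v\|\lesssim D$, it follows that $\|v_\ell\|^2=\|Pv\|^2+O(\zeta D+\zeta^2)$. Finally, (6) and (8) give $D^2\le\|v\|^2-\|Pv\|^2\lesssim D^2$. Part (c) follows from Young's inequality. ∎

The next lemma quantifies the concavity of the inverse Hessian along flat segments. The exact form of this property appears in the study of convex envelopes (Alvarez et al., 1997).

**Lemma 5.** *Let $f\in\mathcal F_M$ and $K(x)=I+B\nabla^2f(x)$. For a fixed $w\ne0$, put $\rho(x)=\langle K(x)^{-1}w,w\rangle$. Then*
$$\rho(x')\ge\frac{\rho(x)}{1+MB\|x-x'\|}.\tag{12}$$
*If $\bar x=\frac12(x^1+x^2)$ and $J=\frac12(f(x^1)+f(x^2))-f(\bar x)$, then*
$$\rho(\bar x)\ge\frac1{1+6B(M^2J)^{1/3}}\cdot\frac{\rho(x^1)+\rho(x^2)}2.\tag{13}$$

*Proof.* Since $K(x)\succeq I$, we have $K(x')\preceq(1+MB\|x-x'\|)K(x)$. Inverting gives (12).

For (13), let $\|v_1\|,\|v_2\|\le1$, $\bar v=\frac12(v_1+v_2)$ and $a>0$. Add the two convexity inequalities $f(\bar x\pm a\bar v)\le\frac12\sum_kf(x^k\pm av_k)$ and apply (3):
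$$\langle\nabla^2f(\bar x)\bar v,\bar v\rangle\le\frac12\sum_k\langle\nabla^2f(x^k)v_k,v_k\rangle+\frac{2J}{a^2}+\frac{2Ma}3.$$
The infimum of the last two terms over $a$ is at most $3(M^2J)^{1/3}$. For arbitrary $v_1,v_2$, this error is multiplied by $\max_k\|v_k\|^2\le\sum_k\langle K(x^k)v_k,v_k\rangle$. Therefore
$$\langle K(\bar x)\bar v,\bar v\rangle\le\big(1+6B(M^2J)^{1/3}\big)\cdot\frac12\sum_k\langle K(x^k)v_k,v_k\rangle.$$
Take $v_k=K(x^k)^{-1}w$. Then the average on the right and $\langle w,\bar v\rangle$ both equal $\frac12(\rho(x^1)+\rho(x^2))$. The Cauchy–Schwarz inequality $\langle w,\bar v\rangle^2\le\rho(\bar x)\langle K(\bar x)\bar v,\bar v\rangle$ now gives (13). ∎

Combining these two lemmas controls a whole stage. Part (c) below is an approximate form of the "primitive" inequality of Zhang and Jiang (2024).

**Lemma 6.** *Run $N$ copies of $W_j$ on $f\in\mathcal F_M$. Let $y_0,\dots,y_N$ be the iterates at the block boundaries, and let $\gamma_i=\nabla f(y_i)$. Take $\Gamma>0$ with $\Gamma\ge2\|\gamma_0\|$, and put*
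$$\varepsilon=MB^2\Gamma,\qquad\omega=(N\varepsilon^4)^{1/6},\qquad\tau=NB.$$
*There is a constant $c_0>0$ such that, if $L\omega\le c_0$, the following hold.*

(a) *All iterates satisfy $\|g_t\|\lesssim\Gamma$.*

(b) *The Jacobians $U_i$ of the maps $y_i\mapsto y_{i+1}$ satisfy $\prod_i\max\{1,\|U_i\|\}\le\exp(CL^2\omega^2)$.*

(c) *For every $u$,*
$$\tau\big(f(y_N)-f(u)\big)+\frac{\tau^2}{16}\|\gamma_N\|^2+\frac12\|y_N-u\|^2\le\frac12\|y_0-u\|^2+\frac{C\tau^2\Gamma^2}N.$$

*Proof.* Note that $\varepsilon\le\omega\le c_0/L$. In Steps 1–4 we assume that $\|\gamma_i\|\le\Gamma$ for all $i<N$. Step 5 removes this assumption.

**Step 1: each block stays in a small region.** Fix block $i$ and count time from its start. Let $C_1\ge1$ bound $\|P_{<t}\|_\infty$ for all $t$. Suppose that $\|g_s\|\le2C_1\Gamma$ for $s<t$. Then $\|\bar H_s-\nabla^2f(y_i)\|\le2C_1\varepsilon/B$ for $s<t$. Applying (9) to (4) with $H=\nabla^2f(y_i)$ gives
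$$\|g_t\|\le C_1\Gamma+CL\varepsilon\Gamma\le2C_1\Gamma.$$
By induction, this bound holds throughout the block.

Call the broken line through the iterates of a block its *path*. Let $z_i$ be the least number such that $K(x')\preceq(1+z_i)K(x)$ for all $x,x'$ on the path of block $i$. Hessians on this path differ by $O(\varepsilon/B)$, so $z_i\lesssim\varepsilon$.

The comparison defining $z_i$ passes to averages of the matrices $K(x)$. Lemma 4 therefore applies both to $H_t=\bar H_t$ and to $H_t=\nabla^2f(x_t)$, with $\zeta=O(\zeta_i)$, where $\zeta_i:=L(z_i+\varepsilon^2)$.

Let $D_i$ be the value of $D$ for $H_t=\bar H_t$ and $v=\gamma_i$. Define
$$\sigma_i=D_i^2/\Gamma^2+\zeta_i^2,\qquad S=\sum_i\sigma_i,\qquad\bar\gamma_i=(y_i-y_{i+1})/B.$$
Parts (b) and (c) of Lemma 4 give
$$\|\bar\gamma_i-\gamma_{i+1}\|^2\lesssim\Gamma^2\sigma_i,\qquad\|\gamma_i\|^2-\|\gamma_{i+1}\|^2\lesssim\Gamma^2\sigma_i,\qquad S\lesssim1+\sum_i\zeta_i^2.\tag{14}$$
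The last bound follows by summing the lower inequality in Lemma 4(c).

**Step 2: the trajectory is nearly straight.** Let $X:[0,N]\to\mathbb R^d$ interpolate $X(i)=y_i$ linearly. Take an integer window $\mathcal I=[a,a+k]\subseteq[0,N]$, and put
$$\sigma(\mathcal I)=\sum_{a\le i<a+k}\sigma_i,\qquad\Delta(x)=f(x)-f(y_a)-\langle\gamma_a,x-y_a\rangle\ge0.$$
For $s\in(i,i+1)\subseteq\mathcal I$, convexity along the segment and (14) imply
$$\begin{aligned}\frac d{ds}\Delta(X(s))&\le B\langle\gamma_a-\gamma_{i+1},\bar\gamma_i\rangle\\&=\frac B2\Big(\|\gamma_a\|^2-\|\gamma_{i+1}\|^2+\|\gamma_{i+1}-\bar\gamma_i\|^2-\|\gamma_a-\bar\gamma_i\|^2\Big)\\&\le CB\Gamma^2\sigma(\mathcal I)-\frac B2\|\gamma_a-\bar\gamma_i\|^2.\end{aligned}$$
Integrating and using $\Delta\ge0$ shows that $\sum_{a\le i<a+k}\|\gamma_a-\bar\gamma_i\|^2\lesssim k\Gamma^2\sigma(\mathcal I)$. With Cauchy–Schwarz, we obtain for all $s\in\mathcal I$ that
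$$\Delta(X(s))\lesssim kB\Gamma^2\sigma(\mathcal I),\qquad\|X(s)-y_a+(s-a)B\gamma_a\|\lesssim kB\Gamma\sqrt{\sigma(\mathcal I)}.$$

Let $s_1,s_2\in\mathcal I$. The first estimate bounds the quantity $J$ of Lemma 5 for the points $X(s_1),X(s_2)$. The second bounds the distance from their midpoint to $X(\frac{s_1+s_2}2)$. Writing $\rho(s)$ for $\rho(X(s))$, Lemma 5 yields
$$\rho\Big(\frac{s_1+s_2}2\Big)\ge(1-e(\mathcal I))\frac{\rho(s_1)+\rho(s_2)}2,\tag{15}$$
where
$$e(\mathcal I)=C\varepsilon^{2/3}\big(k\sigma(\mathcal I)\big)^{1/3}+C\varepsilon k\sqrt{\sigma(\mathcal I)}.$$

**Step 3: near-concavity implies slow variation.** We use a dyadic iteration, as in Marchaud's inequality. Let $k_*=2^{l_*}$ be within a factor two of $\sqrt N/\omega$, and suppose that $k_*\le i\le N-1-k_*$.

For $s,s'\in[i,i+1]$, define
$$s_l=s+2^l(s'-s),\qquad p_l=\big(1-\rho(s_l)/\rho(s)\big)_+\le1.$$
For $l<l_*$, the point $s_l$ is the midpoint of $s$ and $s_{l+1}$. Both lie in the window $\mathcal I_{i,l}=[i-2^{l+1},\,i+1+2^{l+1}]$. Thus (15) gives $p_l\le e(\mathcal I_{i,l})+p_{l+1}/2$, and so
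$$1-\frac{\rho(s')}{\rho(s)}\le\frac1{k_*}+\sum_{l<l_*}2^{-l}e(\mathcal I_{i,l}).$$
This holds for every choice of $w$ in Lemma 5.

By Lemma 4(a), each point on the path of block $i$ is within $O(B\Gamma(\sqrt{\sigma_i}+L\varepsilon))$ of $X([i,i+1])$. Put $\bar\sigma_{i,l}=2^{-l}\sigma(\mathcal I_{i,l})$. Using (12) and $z_i\le1$, we conclude that
$$z_i\lesssim\frac1{k_*}+\sum_{l<l_*}\Big(2^{-l/3}\varepsilon^{2/3}\bar\sigma_{i,l}^{1/3}+2^{l/2}\varepsilon\,\bar\sigma_{i,l}^{1/2}\Big)+\varepsilon\sqrt{\sigma_i}+L\varepsilon^2.\tag{16}$$

**Step 4: summing over blocks.** For each $l$ we have $\sum_i\bar\sigma_{i,l}\lesssim S$. Hölder's inequality then gives $\sum_i\bar\sigma_{i,l}^{2/3}\lesssim N^{1/3}S^{2/3}$.

Take the $\ell_2$ norm of (16) over $i$. For the at most $2k_*$ excluded blocks, use $z_i\lesssim\varepsilon$. This gives
$$\|z\|_2\lesssim\frac{\sqrt N}{k_*}+\omega S^{1/3}+\varepsilon\sqrt{k_*}\,(1+\sqrt S)+L\varepsilon^2\sqrt N\lesssim\omega(1+\sqrt S),$$
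because $\varepsilon\sqrt{k_*}\asymp\omega$ and $\varepsilon^2\sqrt N=\omega^3$. By (14), it follows that $\|\zeta\|_2\lesssim L\omega(1+\|\zeta\|_2)$. For small enough $c_0$, therefore,
$$\sum_i\zeta_i^2\lesssim L^2\omega^2,\qquad S\lesssim1.\tag{17}$$

**Step 5: conclusion.** For small enough $c_0$, Lemma 4(c) and (17) show that $\|\gamma_N\|\le2\|\gamma_i\|$ for all $i\le N$. In particular, $\|\gamma_N\|\le\Gamma$.

The hypothesis $L\omega\le c_0$ persists when $N$ is decreased. Induction on the number of blocks therefore removes our assumption on the $\gamma_i$. Part (a) is now Step 1. Part (b) follows from (17), since Lemma 4(c) gives $\|U_i\|^2\le1+C\zeta_i^2$.

For (c), convexity and (14) give
$$f(y_i)-f(y_{i+1})\ge B\langle\gamma_{i+1},\bar\gamma_i\rangle\ge\frac B8\|\gamma_N\|^2-CB\Gamma^2\sigma_i.$$
Every iterate $x_t$ of block $i$ satisfies $f(x_t)\ge f(y_i)-CB\Gamma^2$. Since $S\lesssim1$, we get
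$$f(x_t)\ge f(y_N)+\frac{(N-i)B}8\|\gamma_N\|^2-CB\Gamma^2.$$
Substitute this into (5) and sum over the stage, using $\sum_t\alpha_t^2\le NB^2$. This proves (c). ∎

### 3.4 Proof of Theorem 1

We prove a slightly more general statement, which Section 5 needs. Let $u$ be any point such that
$$\|x_0-u\|\le R,\qquad\|x_0'-u\|\le R,\qquad A_T\max\{\|\nabla f(u)\|,\|\nabla f'(u)\|\}\le R.\tag{18}$$
We show that $f(x_T)-f(u)\lesssim R^2/A_T$, and that the stability bound holds whenever $f$ and $f'$ are $\eta$-close. Theorem 1 is the case $u=x^*$.

**Warm-up.** Unit steps satisfy $f(x_{t+1})\le f(x_t)-\frac12\|g_t\|^2$ and $\|g_{t+1}\|\le\|g_t\|$. By (5), the quantity
$$t\big(f(x_t)-f(u)\big)+\tfrac12\|x_t-u\|^2$$
decreases by at least $\frac t2\|g_t\|^2$ at step $t$. This proves the convergence bound during the warm-up. It also shows that the whole warm-up satisfies the inequality of Lemma 6(c), with $\tau=\tau_{j_0-1}$ and without the last term.

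**Choice of $j_0$.** For $j\ge j_0$, put $\Gamma_j=24R/\tau_{j-1}\lesssim R/\tau_j$. With this value of $\Gamma$, the parameter $\omega$ of stage $j$ satisfies
$$\omega_j^6\lesssim(MR)^4B_j^{4-3c}.$$
Write the last term of Lemma 6(c) as $d_j^2/2$, so that $d_j\lesssim R/\sqrt{N_j}$. Set $d_{j_0-1}=0$.

Since $c>4/3$, the bounds on $\omega_j$ and $d_j$ decay geometrically, whereas $L_j=(1+\ln B_j)^3$ grows polynomially in $j$. We can thus choose $j_0$ so that
$$\sum_{j\ge j_0}L_j\omega_j\le c_0,\qquad\sum_{j\ge j_0}d_j\le R,\qquad L_j\le N_j\ \text{ for all }j\ge j_0.$$

**Convergence.** Let $\xi_j$ be the iterate at the start of stage $j$, treating the warm-up as stage $j_0-1$. Put $r_j=\|\xi_j-u\|$ and $\nu=\|\nabla f(u)\|$. We claim that for every stage $j\ge j_0$ that starts by time $T$,
$$\|\nabla f(\xi_j)\|\le12R/\tau_{j-1},\qquad f(\xi_j)-f(u)\le8R^2/\tau_{j-1}.\tag{19}$$

Suppose that stage $j$ ends by time $T$, and that Lemma 6(c) holds for all stages up to $j$. Using $f(\xi_{j+1})-f(u)\ge-\nu r_{j+1}$ in that inequality gives
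$$\tfrac12(r_{j+1}-\tau_j\nu)^2+\tfrac1{16}\tau_j^2\|\nabla f(\xi_{j+1})\|^2\le\tfrac12(r_j+\tau_j\nu+d_j)^2.\tag{20}$$
Hence $r_{j+1}\le r_j+2\tau_j\nu+d_j$. Iterating and using (18), the right side is at most $R+2A_T\nu+\sum_id_i\le4R$.

Now (20) gives the gradient bound in (19) for $j+1$, and Lemma 6(c) gives the function bound. Lemma 6 then applies to stage $j+1$, which completes the induction.

If $T$ falls in stage $j$, then Lemma 6(a) and $A_T\lesssim\tau_j$ yield
$$f(x_T)-f(u)\le f(\xi_j)-f(u)+\langle g_T,x_T-\xi_j\rangle\lesssim\frac{R^2}{\tau_j}+\tau_j\Gamma_j^2\lesssim\frac{R^2}{A_T}.$$

**Stability.** For $\theta\in[0,1]$, run GD on $(1-\theta)f+\theta f'$ from $(1-\theta)x_0+\theta x_0'$. Each of these objectives lies in $\mathcal F_M$ and each run satisfies (18), so the preceding estimates apply.

The derivative $\delta_t$ of the $t$-th iterate with respect to $\theta$ obeys
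$$\delta_{t+1}=(I-\alpha_tH_t)\delta_t-\alpha_t\phi_t.$$
Here $H_t$ is the Hessian at the current iterate, and $\phi_t$ is $\nabla(f'-f)$ at the same point.

Within a block of stage $j$, split $\delta_t$ into the homogeneous solution and a forced part $w_t$ that starts from zero. With $H$ and $E_s$ as in Lemma 4,
$$w_t=-\sum_{s<t}\alpha_sP_{s,t}(H)(\phi_s+E_sw_s).$$
By (8), the polynomial $\sum_{s<t}\alpha_sP_{s,t}(\lambda)=(1-P_{<t}(\lambda))/\lambda$ is $O(B)$ on $[0,1]$. Also,
$$\|\phi_s-\phi_0\|\lesssim(\eta/R)B\Gamma_j\lesssim\eta/N_j.$$
Therefore (7) gives
$$\max_t\|w_t\|\lesssim B\eta(1+L/N_j)+L\varepsilon\max_t\|w_t\|,$$
and so $\|w_t\|\lesssim B\eta$.

Warm-up steps are nonexpansive. By Lemma 6(b) and the choice of $j_0$, any run of complete blocks amplifies a vector by $O(1)$. By Lemma 4(a), so does a final partial block, and the full mass of that block is $O(A_T)$. Summing the contributions of all blocks gives
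$$\|\delta_T\|\lesssim\|x_0-x_0'\|+\eta A_T.$$
Integrating over $\theta$ finishes the proof. ∎

## 4 Optimality of the exponent

Fix a nonnegative schedule of length $T$. Let $A=A_T$, and let $N(h)$ count its steps of size at least $h$. The following lemma, proved in Appendix B, extracts some amplification from each such step. As in Attia and Koren (2021), the Hessian is prescribed along the trajectory. Here we rotate its eigenvectors.

**Lemma 7.** *There are absolute constants $c_1>0$ and $h_0\ge1$ with the following property. Let $h_0\le h\le A$ and $0<\theta\le\min\{1,c_1h^{5/3}/A\}$. Then some $f\in\mathcal F_1$ on $\mathbb R^3$, minimized at the origin, satisfies*
$$\Big\|\frac{\partial x_T}{\partial x_0}\Big\|^2\ge\Big(1+\frac{\theta^2}2\Big)^{N(h)}\qquad\text{at }x_0=(\tfrac12,0,0).$$
*If $f$ only needs to belong to some $\mathcal F_M$, one may take $\theta=1$.*

*Proof of Theorem 2.* In this proof, $\lesssim$ hides factors $(C\Lambda)^C$ with $C$ absolute.

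**Counting long steps.** Lemma 7 and the stability hypothesis give
$$N(h)\le5\Lambda\max\{1,\ c_1^{-2}A^2h^{-10/3}\}\qquad\text{for }h\ge h_0.\tag{21}$$
Let $P(\lambda)=\prod_t(1-\alpha_t\lambda)$. Testing the schedule on $\lambda\|x\|^2/2$ shows that $|P(\lambda)|\le e^\Lambda$ and $\lambda P(\lambda)^2\le2\mathcal E$ on $[0,1]$. Chebyshev's bound on the growth of a polynomial outside an interval then gives
$$2^{N(h)}\le P(-1/h)\le e^{\Lambda+2T/\sqrt h}.$$
Hence, for all $h>0$,
$$N(h)\le2\Lambda+3T/\sqrt h.\tag{22}$$

**Removing the largest steps.** Put $h_1=\max\{h_0,A^{3/5}\}$ and $k=N(h_1)$, so that $k\lesssim1$ by (21). Let $A'$ be the mass of the steps smaller than $h_1$, and set $S=1+2A'$.

On $[0,1/S]$, the factors of $P$ belonging to these steps have product at least $1/2$. Let $Q$ be the product of the other $k$ factors. The polynomial $p(x)=xQ(x^2/S)$ has degree $2k+1$ and is bounded by $\sqrt{8\mathcal ES}$ on $[-1,1]$. Moreover, $p'(0)=1$ and $|p'''(0)|=6(A-A')/S$.

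A polynomial of degree $D$ bounded by one on $[-1,1]$ has first derivative at most $D$ at the origin, by Bernstein's inequality. Its third derivative is at most $D^6$, by Markov's inequality. Therefore
$$\mathcal ES\ge\frac1{8(2k+1)^2},\qquad A\lesssim S\sqrt{\mathcal ES}.\tag{23}$$

**Bounding the remaining mass.** We have $A'\le\int_0^{h_1}N(y)\,dy$. For any $h\ge h_0$, use (22) below $h$ and (21) between $h$ and $h_1$. This gives
$$S\lesssim T\sqrt h+h+A^2h^{-7/3}.$$
Take $h=\kappa(\mathcal ES^2)^{3/7}$, where $\kappa=(C\Lambda)^C$ is sufficiently large. By (23), $h\ge h_0$, and the last term can be absorbed into the left side. One of two cases must hold.

- If $S\lesssim h$, then $S\lesssim\mathcal E^3$. Since $\mathcal ES\gtrsim1$, we get $\mathcal E\gtrsim1$.
- If $S\lesssim T\sqrt h$, then $S^{4/7}\lesssim T\mathcal E^{3/14}$. Since $S\gtrsim1/\mathcal E$, we get $\mathcal E^{-11/14}\lesssim T$.

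In both cases $\mathcal E\gtrsim T^{-14/11}$.

If the hypothesis holds for every $M$, Lemma 7 with $\theta=1$ gives $N(h_0)\le5\Lambda$. Take $h_1=h_0$, so that $S\le1+2h_0T$. The first inequality in (23) then proves the last assertion. ∎

The same obstruction applies to perturbations of the objective. For $M=R=1$, the function $f(\cdot+v)$ is $\|v\|$-close to $f$. Its run from $x_0$ is the run on $f$ from $x_0+v$, translated by $-v$.

## 5 Extension to stochastic convex optimization

Let the losses $f(\cdot;\xi)\in\mathcal F_M$ be $G$-Lipschitz. Suppose that the population risk $F(x)=\mathbb Ef(x;\xi)$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We run the schedule of Theorem 1 on the empirical risk $F_{\mathcal S}$ of $n\ge2$ independent samples. The schedule depends on neither $n$ nor the stopping time.

**Theorem 8.** *For every $T\ge1$ with $A_T\le\frac R{3G}\sqrt{n/\ln n}$,*
$$\mathbb EF(x_T)-F(x^*)\lesssim\frac{R^2}{A_T}+\frac{G(G+R)A_T}n.$$
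*In particular, for fixed $G,M,R$, the excess risk is $O(\sqrt{\ln n/n})$ after $O(n^{1/(2\vartheta)})$ iterations. The exponent $1/(2\vartheta)$ can be arbitrarily close to $11/28<0.393$.*

*Proof.* The variable $\|\nabla F_{\mathcal S}(x^*)\|$ has mean at most $G/\sqrt n$, and changing one sample changes it by at most $2G/n$. By McDiarmid's inequality, it is at most $3G\sqrt{\ln n/n}$ with probability at least $1-1/n$. Call such a sample *good*.

Let $\mathcal S'$ be obtained by redrawing one element of $\mathcal S$. The two empirical risks are $\eta$-close with $\eta=\max\{2G,R\}/n$. If both samples are good, then (18) holds with $u=x^*$, so $\|x_T(\mathcal S)-x_T(\mathcal S')\|\lesssim\eta A_T$. In all cases this distance is at most $2GA_T$. Exchanging the redrawn element with the original one gives
$$\mathbb E\big[F(x_T)-F_{\mathcal S}(x_T)\big]\le G\,\mathbb E\|x_T(\mathcal S)-x_T(\mathcal S')\|\lesssim\frac{G(G+R)A_T}n.$$

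For a good sample, Section 3.4 gives $F_{\mathcal S}(x_T)-F_{\mathcal S}(x^*)\lesssim R^2/A_T$. For any sample, this difference is at most $G(R+GA_T)$. Taking expectations and using $\mathbb EF_{\mathcal S}(x^*)=F(x^*)$ completes the proof. ∎

## Appendix A. Proof of Lemma 3

Let $P^{(i)}$ be the polynomial of $W_i$. The *items* of $W_{i+1}$ are its $mq$ copies of $W_i$ and its $q-1$ *top steps* $a_kB_i$. When discussing level $i$, write $y=B_i\lambda$.

**The whole block.** We have $P^{(i+1)}(\lambda)=P^{(i)}(\lambda)^{mq}\,\Phi(y)$, where $\Phi(y)=\prod_k(1-a_ky)$ is the Fejér polynomial:
$$\Phi(\sin^2\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^2.$$
We prove $|P^{(i)}(\lambda)|\le1/(1+B_i\lambda)$ by induction. It holds for $P^{(0)}=1-\lambda$. For the inductive step there are three cases.

- If $y\le1/b$, all linear factors lie in $[0,1]$, so $|P^{(i+1)}|\le e^{-by}\le1/(1+by)$.
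- If $1/b<y<1$, then $|P^{(i+1)}|\le\Phi(y)\le1/(q^2y)\le1/(2by)\le1/(1+by)$.
- If $y\ge1$, then $2^m\ge2q^2$ shows that a pad together with a top step satisfies
$$|P^{(i)}|^m\,|1-a_ky|\le\frac{q^2}4(1+y)^{1-m}\le\frac1{1+y}.\tag{24}$$
The one remaining pad contributes at most $(1+y)^{-m}\le1/(q^2(1+y))\le1/(1+by)$.

**Prefixes and suffixes.** A proper prefix of $W_j$ decomposes as $V_{j-1}\cdots V_0$, where $V_i$ is a possibly empty initial list of items of $W_{i+1}$. Fix $\lambda$. The polynomial of a nonempty $V_i$ has modulus at most

- $1$, if $y\le1/b$;
- $q^{2q}$, if $1/b<y<1$, which happens for at most one $i$;
- $1/(1+y)$, if $y\ge1$, by (24) and because each top step is preceded by a pad.

Let $i$ be the largest index with $V_i$ nonempty. The prefix has mass $\mu\le bB_i$, and its polynomial has modulus at most
$$\frac{2q^{2q}}{1+B_i\lambda}\lesssim\frac1{1+\mu\lambda}.$$
Every step either equals one or is preceded by a pad of comparable mass, so $A_{t+1}\lesssim1+A_t$. Since $\lambda\le1$, this proves the prefix bound in (6). The suffix bound follows because $W_j$ is a palindrome.

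**Interior products.** For $0\le s<t<\ell$, take the smallest sub-block containing both positions, say a copy of $W_{i+1}$. Then $s$ and $t$ lie in different items of it. Let $\mu_s$ be the mass from $s$ to the end of its item, and let $\mu'_t$ be the mass from the start of the item of $t$ through $t$, both inclusive.

Suppose that $e\in\{0,1,2\}$ of the positions $s,t$ are top steps, and that $p<q$ top steps lie strictly between them. Then at least $p+e-1$ full pads lie between them. Each top step contributes $O(1+y)$, and each copy of $W_i$ contributes at most $1/(1+y)$. The items strictly between $s$ and $t$ therefore contribute $O((1+y)^{1-e})$.

If $s$ lies in a copy of $W_i$, the rest of that copy contributes $O(1/(1+\mu_s\lambda))$ by (6). If $s$ is a top step, then $1+\mu_s\lambda\asymp1+y$. The same holds for $t$. In every case,
$$|P_{s,t}(\lambda)|\lesssim\frac{1+B_i\lambda}{(1+\mu_s\lambda)(1+\mu'_t\lambda)}.$$
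Since $\mu_s\lesssim B_i$ and $\mu_t'\le B$, this gives
$$\|P_{s,t}\|_\infty\lesssim\frac{B_i}{\mu_s},\qquad\|(1+B\lambda)P_{s,t}\|_\infty\lesssim\frac{B_iB}{\mu_s\mu'_t}.$$
Within one copy of $W_{i+1}$, the sums $\sum_s\alpha_s/\mu_s$ and $\sum_t\alpha_t/\mu'_t$ are both $O(1+\ln B)$.

A fixed $t<\ell$ belongs to at most one sub-block of each level. The first sum in (7) is therefore $O(\sum_{i<j}B_i(1+\ln B))=O(LB)$. For $t=\ell$ it is $O(B)$ by (6).

In the second sum, each copy of $W_{i+1}$ contributes $O(B_iB(1+\ln B)^2)$. There are at most $B/B_{i+1}$ such copies and $O(1+\ln B)$ levels. The total is $O(LB^2)$. ∎

## Appendix B. Proof of Lemma 7

All constants here are absolute. Put $\lambda=8/h$, and call a step *long* if its size is at least $h$.

**Step 1: rotating Hessians in the plane.** Define
$$\mathbf m(\varphi)=(\sin\varphi,\cos\varphi),\qquad\mathbf n(\varphi)=(\cos\varphi,-\sin\varphi).$$
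We choose angles $\varphi_t$, set $H_t=\lambda\mathbf n(\varphi_t)\mathbf n(\varphi_t)^\top$, and follow $\delta_{t+1}=(I-\alpha_tH_t)\delta_t$ from $\delta_0=\mathbf m(0)$.

Write $\delta_t=\|\delta_t\|\mathbf m(\psi_t)$, and take $\varphi_t=\psi_t-\arctan p_t$ for a number $p_t$ specified below. Resolving $\delta_t$ along $\mathbf m(\varphi_t)$ and $\mathbf n(\varphi_t)$ gives
$$\psi_{t+1}-\psi_t=\arctan\big((1-\lambda\alpha_t)p_t\big)-\arctan p_t,\qquad\frac{\|\delta_{t+1}\|^2}{\|\delta_t\|^2}=1+\frac{\lambda\alpha_t(\lambda\alpha_t-2)p_t^2}{1+p_t^2}.$$

Cut the schedule after every long step. In a piece that ends with the long step $t^*$, set
$$p_t=\pm\frac\theta{\lambda\alpha_{t^*}}\big(1-\lambda(A_{t^*}-A_t)\big)_+.$$
The sign is that of $\psi$ at the start of the piece, and is positive if $\psi=0$ there. After the last long step, set $p_t=0$.

Then $|p_t|\le\theta/8$, and the short steps of a piece with $p_t\ne0$ have mass at most $1/\lambda$. These short steps multiply $\|\delta\|^2$ by at least $1-\theta^2/32$ in total. The long step multiplies it by at least $1+0.7\theta^2$. Hence
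$$\|\delta_T\|^2\ge(1+\theta^2/2)^{N(h)}.\tag{25}$$

Within a piece, $\psi$ moves in the direction opposite to the chosen sign, by at most $\sum_t\lambda\alpha_t|p_t|\le2\theta$. By induction, $|\psi_t|\le2\theta$ and $|\varphi_t|\le3\theta$. Also,
$$|\varphi_{t+1}-\varphi_t|\le\lambda\alpha_t|p_t|+|p_{t+1}-p_t|\le2\theta\alpha_t/h.$$
With $H_*=\operatorname{diag}(\lambda,0)$ and $\mu=3\lambda\theta$, we obtain
$$\|H_t-H_*\|\le\mu,\qquad\|H_{t+1}-H_t\|\le\mu\alpha_t/h.\tag{26}$$

**Step 2: placing the Hessians on an axis.** Put $\nu=1/(2A)$ and $r=h/(8A)$. Define $s_0=1/2$ and $s_{t+1}=(1-\nu\alpha_t)s_t$. Then $s_t\ge1/4$, so $s_t-s_{t+1}\ge r\alpha_t/h$.

Interpolate the values $H(s_t)=H_t$ linearly, and extend by constants to all of $\mathbb R$. We have $H(s)\succeq0$. By (26), the function $E(\sigma)=(H(r\sigma)-H_*)/\mu$ is bounded by one and $1$-Lipschitz.

We use the Lipschitz form of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). Consider a 2-jet on a closed subset of $\mathbb R^3$, bounded by one, whose Taylor remainders for derivatives of order $k\le2$ are at most $\|x-x'\|^{3-k}$. The theorem extends it to a $C^2$ function on $\mathbb R^3$. The derivatives of the extension up to order two, and the Lipschitz constant of its Hessian, are bounded by an absolute constant.

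On the axis $\{(\sigma,0)\}\subset\mathbb R\times\mathbb R^2$, prescribe value zero, gradient zero and Hessian $\operatorname{diag}(0,E(\sigma))$. The remainders vanish for $k\le1$ and are at most $|\sigma-\sigma'|$ for $k=2$. Multiply the extension by a smooth cutoff in the second variable that equals one near the axis. This gives a function $V(\sigma,\xi)$ with the prescribed jet, which vanishes for $\|\xi\|\ge1$ and has a $C_0$-Lipschitz Hessian. In particular,
$$\nabla^2V(\sigma,\xi)\succeq\operatorname{diag}(0,E(\sigma))-C_0\|\xi\|I.\tag{27}$$

**Step 3: restoring convexity.** Let $Q(\xi)=C_0\chi(\|\xi\|)$, where $\chi(0)=\chi'(0)=0$ and $\chi''(t)=2\min\{t,1\}$. This function is convex with a bounded, Lipschitz Hessian. Its 2-jet at the origin vanishes, and $\nabla^2Q(\xi)\succeq C_0\|\xi\|I$ for $\|\xi\|\le1$.

For $0<a\le r$, define on $\mathbb R\times\mathbb R^2$
$$f(s,y)=\frac\nu2s^2+\frac12\langle H_*y,y\rangle+\mu a^2\big[V(s/r,y/a)+Q(y/a)\big].$$
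For $\|y\|\le a$, inequality (27) gives
$$\nabla^2f(s,y)\succeq\operatorname{diag}\big(\nu-C_0\mu a^2/r^2,\ H(s)\big).$$
For $\|y\|>a$, only convex terms remain. Thus $f$ is convex provided that
$$C_0\mu a^2\le\nu r^2.\tag{28}$$
The Hessian of $f$ has norm at most $\nu+\lambda+C\mu$, which is at most one when $h_0$ is large. It is Lipschitz with constant at most $C_2\mu/a$.

Take $a=C_2\mu$. Since $\mu=24\theta/h\le24c_1h^{2/3}/A$ and $\nu r^2=h^2/(128A^3)$, both $a\le r$ and (28) hold when $c_1$ is small. Hence $f\in\mathcal F_1$. If the Lipschitz constant of the Hessian is unrestricted, take $\theta=1$ and any sufficiently small $a$.

On the axis, $\nabla f(s,0)=(\nu s,0)$ and $\nabla^2f(s,0)=\operatorname{diag}(\nu,H(s))$. The origin is therefore a minimizer, and GD from $(\frac12,0,0)$ visits the points $(s_t,0)$. Its Jacobian sends $(0,\delta_0)$ to $(0,\delta_T)$, so (25) completes the proof. ∎
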